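# Threshold-based bias estimators: a short error analysis by conditioning on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Franks, Miroshnikov and Kotsiopoulos for estimators of distribution-based fairness metrics. Once the data are fixed, each estimator is an ordinary quadrature rule applied to a known function. The Monte Carlo theorem then follows from the bias–variance identity, and the grid theorem from a telescoping sum. The argument uses no regularity of the relaxation beyond monotonicity. As a result, the discretization error improves from $O((1+s)/T)$ to $O(1/T)$, where $s$ is the relaxation parameter and $T$ is the number of thresholds. Two explicit models show that the bounds have the right order.

**Keywords.** ML fairness, bias estimation, nested Monte Carlo, numerical integration.

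**AMS subject classification.** 65C05, 65D30, 62G05.

## 1 Introduction

A machine learning (ML) model used in lending is often built before the cut-off applied to its scores has been chosen. Its fairness is therefore assessed by averaging the disparity between subpopulations over many thresholds [1, 2]. To use such an average as a penalty in gradient descent, one needs a differentiable estimator of it.

Building on the relaxation in [3], Franks, Miroshnikov and Kotsiopoulos [4] construct two such estimators, one with random thresholds and one with thresholds on a grid. Their main results, Theorems 3.1 and 3.2 of [4], give the convergence rates of these estimators in $L^2$. In this work, we reprove both theorems.

The estimator with random thresholds is a nested Monte Carlo (MC) estimator. The shortest earlier proof of its rate known to us is that of Rainforth et al. [5, Appendix B], which is written for fresh inner samples but also applies to shared ones. The proofs in [4, Appendix D] follow the same plan. An auxiliary estimator is formed from the exact distribution functions, and its error is bounded. It is then compared with the actual estimator, threshold by threshold, and the two errors are recombined by a triangle inequality. For the grid, [4] also tracks a Lipschitz constant that grows with $s$.

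We fix the data instead. Let $\hat g(t)$ be the estimated disparity at the threshold $t$, let $g(t)$ be the true one, and let $\mu$ be the distribution of thresholds. Given the data $\mathbf D$, the MC estimator is an average of $T$ independent values of $\hat g$, so its error $\mathcal E$ satisfies

$$
\mathbb E[\mathcal E^2\mid \mathbf D]=\frac1T\operatorname{Var}_{t\sim\mu}\hat g(t)+\Big(\int(\hat g-g)\,d\mu\Big)^2 .
\tag{1.1}
$$

Both terms are controlled by the variance bound for an average of bounded variables. This simplifies the analysis in three ways:

- *(i) An identity replaces the splitting.* There is no auxiliary estimator, no cross term, and no sum of dependent terms to estimate.
- *(ii) The data are treated once.* The last term of (1.1) does not involve the chosen thresholds, so one bound on it serves both theorems.
- *(iii) The relaxation plays no role.* Only its monotonicity is used, and $s$ never enters the estimates.

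The ingredients are classical. Conditioning on the data is the standard way to compute the variance of an incomplete $U$-statistic; see Blom [6] and Clémençon et al. [7]. Nadjahi et al. [8] separate sampling error from integration error in a similar way for sliced divergences. The telescoping bound for Riemann sums can be found in Pólya and Szegő [9, Part II, Chapter 1]. Han et al. [10] obtain the sampling rate for the unrelaxed area between two empirical distribution functions. Our contribution is to combine these devices into a shorter proof of the theorems of [4], with a stronger conclusion.

**Structure of the paper.** Section 2 fixes the notation. Section 3 states the two theorems and recovers the rates of [4]. Section 4 shows that the rates are attained. The proofs of the theorems are in the appendix and rely on no outside result beyond elementary probability.

## 2 Preliminaries

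### 2.1 Notation and hypotheses

Let $X$ be a vector of predictors, $G\in\{0,1\}$ a protected attribute, and $f$ a real-valued Borel model, whose parameters are fixed throughout. Let $Z_k$ have the law of $f(X)$ given $G=k$, and let $F_k$ be its cumulative distribution function (CDF).

For $k\in\{0,1\}$, let $\mathbf D_k=(\mathbf x_k^{(1)},\dots,\mathbf x_k^{(m_k)})$ be i.i.d. samples from $P_{X|G=k}$. Set $\mathbf D=(\mathbf D_0,\mathbf D_1)$ and $m=\min(m_0,m_1)$. We do not assume that $\mathbf D_0$ and $\mathbf D_1$ are independent of each other. The norm of $L^2(\mathbb P)$ is denoted by $\|\cdot\|_2$.

A random variable with values in an interval of length $\ell$ lies within $\ell/2$ of the midpoint, so its variance is at most $\ell^2/4$ (Popoviciu's inequality). Hence the average $\bar\xi_n$ of $n$ i.i.d. such variables satisfies

$$
\operatorname{Var}\bar\xi_n\le \frac{\ell^2}{4n}.
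\tag{2.1}
$$

### 2.2 Distribution-based fairness metrics

Let $h:[-1,1]\to\mathbb R$ be a cost function with Lipschitz constant $L$, and let $\mu$ be a Borel probability measure on $\mathbb R$. The bias metric of [4] is

$$
I=\int h\big(F_0(t)-F_1(t)\big)\,\mu(dt).
$$

For scores in $[0,1]$, the choice of $h=|\cdot|$ and uniform $\mu$ gives the Wasserstein-1 bias of [1, 2].

## 3 Bias metric approximations

### 3.1 Relaxation approximation

For each $s>0$, let $r_s:\mathbb R\to[0,1]$ be non-decreasing. This covers every relaxation allowed in [4], as well as the step function $\mathbf 1_{\{z>0\}}$ itself. Define the relaxed CDFs and their empirical versions by

$$
F_k^{(s)}(t)=1-\mathbb E[r_s(Z_k-t)],\qquad
\hat F_k^{(s)}(t)=1-\frac1{m_k}\sum_{i=1}^{m_k} r_s\big(f(\mathbf x_k^{(i)})-t\big).
$$

All four functions are non-decreasing in $t$ and take values in $[0,1]$. Set

$$
B_s=F_0^{(s)}-F_1^{(s)},\qquad \hat B_s=\hat F_0^{(s)}-\hat F_1^{(s)},\qquad I_s=\int h(B_s(t))\,\mu(dt).
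$$

The relaxed metric $I_s$ is the quantity to be estimated.

### 3.2 Bias estimators

#### 3.2.1 Threshold-MC estimator

The following result contains [4, Theorem 3.1].

**Theorem 3.1.** *Let $\mathbf t^{(1)},\dots,\mathbf t^{(T)}$ be i.i.d. samples from $\mu$, independent of $\mathbf D$, and set*

$$
\mathcal E_{\rm MC}=\frac1T\sum_{j=1}^T h\big(\hat B_s(\mathbf t^{(j)})\big)-I_s .
$$

*Then, for all $s,m_0,m_1,T$,*

$$
\mathbb E[\mathcal E_{\rm MC}^2]\le L^2\Big(\frac1{4T}+\frac1m\Big).
\tag{3.1}
$$

*In particular, $\mathcal E_{\rm MC}\to0$ in $L^2(\mathbb P)$ as $m_0,m_1,T\to\infty$. If $T=cm$ for a fixed $c>0$, then $\|\mathcal E_{\rm MC}\|_2\le L\sqrt{c+1/4}\;T^{-1/2}$. Both statements hold uniformly in $s$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.1.** If $\mathbf D_0$ and $\mathbf D_1$ are independent, the variances of the two empirical CDFs add. The same proof then gives

$$
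\mathbb E[\mathcal E_{\rm MC}^2]\le\frac{L^2}{4}\Big(\frac1T+\frac1{m_0}+\frac1{m_1}\Big).
$$

By Proposition 4.1 below, none of the three coefficients can be lowered.

#### 3.2.2 Threshold-discrete estimator

The next result contains [4, Theorem 3.2] and drops its hypothesis $\operatorname{Lip}(r_s)\le sC_r$.

**Theorem 3.2.** *Suppose $\mu(dt)=\rho(t)\,dt$ is supported on $[0,1]$, with $\rho$ Lipschitz on $[0,1]$. Let $t_j=j/T$, and set*

$$
\mathcal E_{\rm grid}=\frac1T\sum_{j=1}^T h\big(\hat B_s(t_j)\big)\rho(t_j)-I_s .
$$

*Let $R=\max\rho$, $K=\operatorname{Lip}(\rho)$, $M=\max|h|$, and $C=2LR+MK$. Then, for all $s,m_0,m_1,T$,*

$$
\|\mathcal E_{\rm grid}\|_2\le\frac CT+\frac L{\sqrt m}.
\tag{3.2}
$$

*In particular, $\mathcal E_{\rm grid}\to0$ in $L^2(\mathbb P)$ as $m_0,m_1,T\to\infty$, uniformly in $s$. If $T/(1+s)=c\sqrt m$ for a fixed $c>0$, then $\|\mathcal E_{\rm grid}\|_2\le(C+cL)(1+s)/T$.*

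*Proof.* See Appendix A.2. ∎

**Remark 3.2.** The last assertion is the rate stated in [4]. By (3.2), the same accuracy $O(m^{-1/2})$ is already reached with $T=c\sqrt m$, that is, with $1+s$ times fewer thresholds.

**Remark 3.3.** Suppose $r_s(z)\to\mathbf 1_{\{z>0\}}$ for every $z$ as $s\to\infty$. Dominated convergence gives $F_k^{(s)}\to F_k$ pointwise, and then $I_s\to I$. Since (3.1) and (3.2) do not involve $s$, both estimators converge to $I$ in $L^2(\mathbb P)$ when $s,m,T\to\infty$ at arbitrary relative speeds. Thus the condition $s/T\to0$, imposed in a remark following [4, Theorem 3.2], is unnecessary.

## 4 Synthetic examples

In [4], a rate is called optimal when it balances the two terms of the upper bound. We now check that, for these estimators, the order of each term is actually attained.

Take $h=|\cdot|$ and $r_s(z)=\min(1,\max(0,sz))$ with $s\ge1$, a relaxation proposed in [4]. Consider two models for the scores:

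$$
Z_0\equiv0,\qquad Z_1\equiv1,
\tag{M1}
$$

$$
Z_0\equiv0,\qquad Z_1\sim \text{Bernoulli}(1/2).
\tag{M2}
$$

**Proposition 4.1.** *Let $s\ge1$ and $T\ge2$.*

*(i) Under (M1) with $\mu=\frac12(\delta_0+\delta_1)$, we have $\mathbb E[\mathcal E_{\rm MC}^2]=1/(4T)$. Under (M2) with $\mu=\delta_0$, we have $\mathbb E[\mathcal E_{\rm MC}^2]=1/(4m_1)$.*

*(ii) Let $\rho\equiv1$. Under (M1), we have $|\mathcal E_{\rm grid}|\ge1/(2T)$. Under (M2), we have $\|\mathcal E_{\rm grid}\|_2\ge1/(8\sqrt{m_1})$.*

*Exchanging the groups gives the same statements with $m_0$ in place of $m_1$.*

*Proof.* Let $\hat p$ be the fraction of scores equal to $1$ in the sample from group $1$. Thus $\hat p=1$ under (M1), while under (M2) it has mean $1/2$ and variance $1/(4m_1)$. For $t\in[0,1]$,

$$
h(\hat B_s(t))=\hat p\,d(t),\qquad h(B_s(t))=\mathbb E[\hat p]\,d(t),\qquad d(t):=\min\big(1,s(1-t)\big).
$$

The function $d$ is concave, with $d(0)=1$ and $d(1)=0$.

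In the first case of (i), the estimator is an average of $T$ fair coin flips, and in the second it equals $\hat p$. It is unbiased in both cases, which proves (i).

In (ii), the estimator equals $\hat p\,\bar d$, where $\bar d=\frac1T\sum_{j=1}^T d(t_j)$. By concavity, $\int_0^1d(t)\,dt$ is at least the trapezoidal sum, which equals $\bar d+1/(2T)$. This settles (M1). Next, $d(t)\ge1-t$ gives $\bar d\ge(T-1)/(2T)\ge1/4$. Under (M2), the estimator therefore has standard deviation at least $1/(8\sqrt{m_1})$. ∎

Consequently, the worst-case $L^2$ errors of the two estimators have exact orders $T^{-1/2}+m^{-1/2}$ and $T^{-1}+m^{-1/2}$, respectively. Under the scalings of [4], these orders are $T^{-1/2}$ and $(1+s)/T$, so the rates stated there are attained.

## Appendix

## A Proofs of the theorems

Throughout, $\hat g=h\circ\hat B_s$, $g=h\circ B_s$, and $\Delta=\int(\hat g-g)\,d\mu$. All integrands are bounded and jointly measurable.

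### A.1 Proof of Theorem 3.1

For fixed $t$, the variable $\hat B_s(t)$ has mean $B_s(t)$. It is the difference of two averages, each with standard deviation at most $1/(2\sqrt m)$ by (2.1), so its variance is at most $1/m$. Jensen's inequality and the Lipschitz bound on $h$ give

$$
\mathbb E[\Delta^2]\le L^2\int\operatorname{Var}\big(\hat B_s(t)\big)\,\mu(dt)\le\frac{L^2}{m}.
\tag{A.1}
$$

Now fix $\mathbf D$. Each increment of $\hat B_s=\hat F^{(s)}_0-\hat F^{(s)}_1$ is a difference of two numbers in $[0,1]$, so $\hat g$ takes values in an interval of length $L$. The estimator is an average of $T$ i.i.d. values of $\hat g$, and its bias is $\Delta$. By the bias–variance identity and (2.1),

$$
\mathbb E[\mathcal E_{\rm MC}^2\mid\mathbf D]\le\frac{L^2}{4T}+\Delta^2 .
$$

Taking expectations and using (A.1) proves (3.1). The stated rate follows by substituting $1/m=c/T$. ∎

### A.2 Proof of Theorem 3.2

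Fix $\mathbf D$, and set $\phi=\hat g\rho$ and $\Phi(t)=LR\big(\hat F_0^{(s)}(t)+\hat F_1^{(s)}(t)\big)+MKt$. Since both empirical CDFs are non-decreasing, so is $\Phi$, and for $0\le t\le u\le1$,

$$
|\phi(u)-\phi(t)|\le R\,|\hat g(u)-\hat g(t)|+M\,|\rho(u)-\rho(t)|\le\Phi(u)-\Phi(t).
$$

The error of the Riemann sum therefore telescopes:

$$
|\mathcal E_{\rm grid}-\Delta|
=\Big|\sum_{j=1}^T\int_{t_{j-1}}^{t_j}\big(\phi(t_j)-\phi(t)\big)\,dt\Big|
\le\frac1T\sum_{j=1}^T\big(\Phi(t_j)-\Phi(t_{j-1})\big)
=\frac{\Phi(1)-\Phi(0)}T\le\frac CT .
$$

Together with (A.1), this proves (3.2). The stated rate follows by substituting $m^{-1/2}=c(1+s)/T$. ∎
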